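\documentclass[11pt]{article}
\usepackage[text={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mC}{\mathbf C}
\newcommand{\mD}{\mathbf D}
\newcommand{\mI}{\mathbf I}
\newcommand{\mL}{\mathbf L}
\newcommand{\mM}{\mathbf M}
\newcommand{\hM}{\widehat{\mathbf M}}
\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\hSig}{\widehat{\mathbf\Sigma}}
\newcommand{\Gam}{\mathbf\Gamma}
\newcommand{\Del}{\mathbf\Delta}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vl}{\boldsymbol\ell}
\newcommand{\vz}{\boldsymbol\zeta}

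\title{Minimax Optimal Multiview Graph Learning with Unknown Co-Hub Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Related networks often differ in their local edges while sharing a few highly connected nodes. Banerjee, Alwardat, Maiti and Aviyente modeled this by $K$ graph Laplacians on $n$ nodes with $h$ co-hubs. They bounded the Frobenius error of their estimator, given $d$ signals per view, by a term proportional to $Kn/\sqrt d$ plus a bias that does not vanish. We determine the optimal error when the covariance of each view is the pseudoinverse of its Laplacian. Suppose that the edge weights are at most one, that $h\ge2$, and that each non-hub node has at most $s$ non-hub neighbors. Then the minimax squared error has order
\[
\frac{h(h+s)\,n^2+Ks(h+s)^2\,n\log(n/s)}{d},
\]
under sample size conditions that are necessary, up to logarithms, for learning the edges at all. A polynomial-time estimator attains this rate for sub-Gaussian signals. It finds the co-hubs from the data, needs no eigenvalue assumptions, and allows $d$ to be polylogarithmic in $n$ when there are many views.
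\end{abstract}

\section{Introduction}

When signals are recorded on the same nodes in several subjects or conditions, each recording has its own graph. Learning these graphs together should be easier than learning them separately, provided that they have something in common. In brain networks, the common part is often a small set of hubs.

Banerjee et al.\ \cite{BAMA} formalized this idea in the co-hub model $\mL^k=\mathbf S^k+\mathbf V+\mathbf V^\top$, where $\mathbf S^k$ is specific to view $k$ and $\mathbf V$ has $h$ nonzero columns. Their main theorem bounds the joint Frobenius error $\|\Del\|_F$ of all these matrices for an estimator called CH-MVGL. The bound does not tend to zero with the sample size, and its sampling term grows linearly in the number of views. It therefore leaves open how accurately the model can be learned, and how much is gained from the shared hubs.

In this paper, we answer both questions under the signal model $\Sig^k=(\mL^k)^\dagger$, which \cite{BAMA} uses for hyperparameter selection. Our results concern a new estimator. The difficulty is that hubs make the graphs both non-sparse and badly conditioned, while the covariances of different views may differ by arbitrarily large factors.

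Our contributions are the following.
\begin{itemize}
\item \emph{An error bound without bias} (Theorem \ref{th:main}). It holds for sub-Gaussian signals on arbitrary connected graphs. For bounded $h$, $s$ and edge weights, it gives $\|\Del\|_F$ of order $(n+\sqrt{Kn\log n})/\sqrt d$.
\item \emph{Recovery of the co-hubs from short recordings} (Theorems \ref{th:id} and \ref{th:hub}). The co-hubs are identified, and their columns are estimated at the parametric rate for $Kd$ signals. Only the total $Kd$ has to exceed $n$, up to logarithms.
\item \emph{A matching lower bound} (Theorem \ref{th:minimax}). It is sharp in all of $n,K,d,h,s$. It also shows that methods treating the views separately lose a factor of up to $K$ on the hub edges.
\end{itemize}

\section{Related Work}

Node-based penalties for Gaussian graphical models with hubs were developed in \cite{Mohan,Tan}. For smooth graph signals, \cite{Yuan,Zhang} prove error bounds for joint estimators that couple the views edge by edge. The recent work \cite{Bhowal} treats precision matrices with a common support. The closest paper to ours is \cite{BAMA}. We know of no earlier consistency result or lower bound for its model.

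For a single Laplacian, Ying et al.\ \cite{Ying20,Ying21} obtain Frobenius rates for sparse graphs, with constants that depend on the spectrum. These constants grow when hubs are present, since the largest eigenvalue is at least the largest degree. Kelner et al.\ \cite{Kelner} recover graph structure without condition number bounds. Pavez \cite{Pavez} proves consistency in symmetrized Stein loss under the signal assumption that we use. Both papers rely on effective resistances, as we do. All of these are single view methods, and so they are subject to the lower bound \eqref{eq:single} below.

Our estimator builds on several known ideas. The weights given to the views are related to Maronna's scatter estimator \cite{Maronna} and to the leverage-reducing weights of \cite{CLMMPS}. The contraction argument for them follows the one for Lewis weights in \cite{CP}. Least squares is biased for non-Gaussian data in high dimension \cite{Chang}, so we estimate the hub columns by averaged stochastic approximation \cite{PJ,Jain}. The linear program for the remaining entries is a resistance-weighted form of CLIME \cite{CLIME}, and the identity \eqref{eq:dual} adapts the entrywise analysis of that method.

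\section{Background}

\subsection{Notations}

We write $\ve_i$ for the standard basis vectors of $\mathbb R^n$, $n\ge2$, and set $\vb_{ij}=\ve_i-\ve_j$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, the entrywise product is $\odot$, and $\|\vu\|_{\mA}^2=\vu^\top\mA\vu$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

A symmetric matrix with zero row sums is regarded as an operator on $\mathbf 1^\perp$. Its powers are taken on that space, so $\mA^{-1}=\mA^\dagger$. For such operators, and for positive numbers, $\mA\approx_\epsilon\mB$ means $e^{-\epsilon}\mB\preceq\mA\preceq e^\epsilon\mB$. We put $p=nKd$. The positive constants $c,C$ may change from line to line and depend only on the sub-Gaussian constant $\kappa$ introduced below.

\subsection{Graphs and Effective Resistance}

Let $\mathbb L$ be the set of graph Laplacians, that is, symmetric matrices with zero row sums and nonpositive off-diagonal entries. Each $\mL\in\mathbb L$ equals $\sum_{i<j}|L_{ij}|\vb_{ij}\vb_{ij}^\top$. If the graph is connected, its effective resistances $R_{ij}=\vb_{ij}^\top\mL^{-1}\vb_{ij}$ satisfy
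\begin{equation}\label{eq:res}
\vb_{ij}\vb_{ij}^\top\preceq R_{ij}\mL,\qquad |L_{ij}|R_{ij}\le1,\qquad \sum_{i<j}|L_{ij}|R_{ij}=n-1 .
\end{equation}
These follow from the Cauchy--Schwarz inequality, from $|L_{ij}|\vb_{ij}\vb_{ij}^\top\preceq\mL$, and from $\tr(\mL\mL^{-1})=n-1$, respectively. The last is Foster's theorem.

\subsection{The Error Bound for CH-MVGL}

The error studied in \cite{BAMA} is
\[
\|\Del\|_F^2=\sum_{k=1}^K\|\widehat\mL^k-\mL^k\|_F^2+\sum_{k=1}^K\|\widehat{\mathbf S}^k-\mathbf S^k\|_F^2+\|\widehat{\mathbf V}-\mathbf V\|_F^2 .
\]
Theorem 5.3 of that paper states that, with high probability,
\begin{equation}\label{eq:old}
\|\Del\|_F\le\frac{2Kn}{\mu\sqrt d}\widetilde C+\frac2\mu\Big(C'\sqrt K+\gamma_{3d}\sqrt h+\sqrt{\mu\gamma_{4d}C_{S^*}/2}\Big).
\end{equation}
Here the $\gamma_{jd}$ are penalty parameters, and $\mu=\min_k\min\{2\gamma_{1d},\gamma_{2d}/M_k^2\}$ with $M_k\ge\max_iL^k_{ii}$. For every $k$, the constant $C'$ is at least $2\gamma_{1d}\|\mL^k-\mI\odot\mL^k\|_F+\gamma_{2d}\|(\mI\odot\mL^k)^{-1}\|_F$.

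It follows that $C'/\mu\ge\|\mL^k\|_F$ for every $k$. Thus the right side of \eqref{eq:old} is at least $2(\sum_k\|\mL^k\|_F^2)^{1/2}$, whatever the sample size and penalties. The hypotheses of that theorem do not relate the law of the signals to the Laplacians, and some such relation is needed for any error bound to vanish.

\section{Balanced Co-Hub Multiview Graph Learning}

\subsection{Problem Formulation}

Let $\mL^1,\dots,\mL^K$ be Laplacians of connected graphs. We observe $d$ signals in each view and make the following assumptions.
\begin{itemize}
\item[(B1)] (\emph{Sub-Gaussian smooth signals}) All signals are independent. A signal $\vx$ of view $k$ has mean zero and covariance $\Sig^k=(\mL^k)^{-1}$, and $\|\vu^\top\vx\|_{\psi_2}\le\kappa\|\vu\|_{\Sig^k}$ for all $\vu$.
\item[(B2)] (\emph{Co-hubs}) There is an unknown set $\cH$ of $h$ nodes such that, for $a\in\cH$, the column $\vl_a=\mL^k\ve_a$ does not depend on $k$. We denote its entries by $L_{aj}$.
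\item[(B3)] (\emph{Other nodes}) In each view, a node $i\notin\cH$ has degree $L^k_{ii}\le m$ and at most $s$ neighbors outside $\cH$, where $s\ge1$.
\end{itemize}
A co-hub is called \emph{faint} if $L_{aa}<2m$, and $h_0$ denotes an upper bound on the number of faint co-hubs. The choice $h_0=h$ is always valid. Every tuple of graphs satisfies (B2) and (B3) for some parameter values, since $\cH$ may be empty.

We use the decomposition in which $\mathbf S^k$ vanishes on the hub rows and columns, which is the fully identifiable case in \cite[Section 5.1]{BAMA}. Thus $\mathbf S^k$ is the block of $\mL^k$ on $\cH^c\times\cH^c$, padded with zeros. For $a\in\cH$, we have $V_{ja}=L_{aj}$ if $j\notin\cH$ and $V_{ja}=L_{aj}/2$ if $j\in\cH$. The other columns of $\mathbf V$ are zero.

\subsection{Estimation Procedure}

Split the signals of each view into three parts of size $d_1=\lfloor d/3\rfloor$. All sample covariances are uncentered, and signals left over from a split are discarded.

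\textbf{Step 1: ridge term.} Let $\hSig^k$ be the sample covariance of the first part of view $k$. Put $\widehat R^k_{ij}=\vb_{ij}^\top\hSig^k\vb_{ij}$ and
\[
\Gam=\frac1{2K^2d}\sum_{k=1}^K\Big(\sum_{i<j}\vb_{ij}\vb_{ij}^\top/\widehat R^k_{ij}\Big)^{-1}.
\]
If $\widehat R^k_{ij}=0$ for some $i\ne j$, the procedure returns zero matrices.

\textbf{Step 2: balancing the views.} This step prevents a few views of large variance from dominating the pooled data. Let $\alpha=1-1/\log p$ and
\[
\omega(\mM,\mC)=\max\{1,\ \tr(\mM^{-1}\mC)/(4n)\}^{-\alpha}.
\]
Cut the second part of each view into $q=\lceil C_1n\log^3p/K\rceil$ equal blocks, where $C_1$ is a large absolute constant. Let $\widetilde\mC_1,\dots,\widetilde\mC_T$, $T=Kq$, be their sample covariances. Set $\mC_t=\widetilde\mC_t$ if $\tr(\Gam^{-1}\widetilde\mC_t)\le4np^2$, and $\mC_t=\mathbf 0$ otherwise. Starting from $\Gam$, apply the map
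\[
\widehat F(\mM)=\Gam+\frac1T\sum_{t=1}^T\omega(\mM,\mC_t)\,\mC_t
\]
$\lceil\log^2p\rceil$ times, and call the result $\hM$. View $k$ receives the weight $\omega_k=\omega(\hM,\mC_{t(k)})$, where $t(k)$ is its first block. Let $\bar\omega=K^{-1}\sum_k\omega_k$.

\textbf{Step 3: co-hub detection.} Set $\widehat\cH=\{i:\bar\omega[\hM^{-1}]_{ii}>3m/2\}$, and let $U$ be its complement.

\textbf{Step 4: co-hub columns.} Let $J=\lceil\log_2p\rceil$. Cut the third part of view $k$ into $2J$ batches of size $d'=\lfloor d_1/(2J)\rfloor$, with sample covariances $\hSig^{k,l}$. For a node $a$, start from $\vv_0=\mathbf 0$ and compute
\begin{equation}\label{eq:iter}
\vv_l=\vv_{l-1}+\hM^{-1}\big(\bar\omega\ve_a-\widehat\mA_l\vv_{l-1}\big),\qquad
\widehat\mA_l=\Gam+\frac1K\sum_k\omega_k\hSig^{k,l}.
\end{equation}
The estimate of column $a$ is $\widehat\vl_a=J^{-1}\sum_{l=J+1}^{2J}\vv_l$.

\textbf{Step 5: view-specific entries.} For each $k$, let $\mB^k$ minimize
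\begin{equation}\label{eq:lp}
\tau_k(\mB)=\max_{i\in U}\max_{j\ne l}\frac{|\vb_{jl}^\top(\hSig^k\mB-\mI)\ve_i|}{(\widehat R^k_{jl})^{1/2}}
\quad\text{s.t.}\quad \mB\in\mathbb L,\quad B_{ii}\le2m\ (i\in U),\quad\tr(\hSig^k\mB)\le2n .
\end{equation}
The last constraint bounds the total variation of the signals on the learned graph.

\textbf{Step 6: edge selection.} Let $\mathcal Z$ be the set of symmetric $\mathbf Z\in[0,1]^{U\times U}$ that satisfy $Z_{ij}\le W_{ij}+y_i+y_j$ for some nonnegative $\mathbf W$ and $\mathbf y$. Here $\mathbf W$ must be symmetric with row sums at most $s+1$, and $\sum_iy_i\le h_0$. Let $\mathbf Z^k$ maximize $\sum_{i,j\in U}Z_{ij}(B^k_{ij})^2$ over $\mathcal Z$.

\textbf{Step 7: assembly.} For each $k$, form the symmetric matrix whose $U\times U$ block is $\mathbf Z^k\odot\mB^k_{UU}$ and whose row and column $a\in\widehat\cH$ are $\widehat\vl_a$. Entries in $\widehat\cH\times\widehat\cH$ are the averages of their two estimates. Project this $K$-tuple, in Frobenius norm, onto the convex set of tuples in $\mathbb L^K$ whose columns in $\widehat\cH$ agree. This gives $\widehat\mL^1,\dots,\widehat\mL^K$. Read off $\widehat{\mathbf S}^k$ and $\widehat{\mathbf V}$ as in Section 4.1, with $\widehat\cH$ in place of $\cH$.

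\subsection{Computational Complexity}

Steps 1--4 consist of polynomially many operations on $n\times n$ matrices. Steps 5 and 6 are linear programs with $\mathcal O(n^2)$ variables and $\mathcal O(n^3)$ constraints per view. Step 7 is a convex quadratic program. The inputs are $m$, $s$ and $h_0$. No spectral information is used, and $\kappa$ need not be known.

\section{Theoretical Analysis}

Theorems \ref{th:id}--\ref{th:main} assume (B1)--(B3) and
\begin{equation}\label{eq:size}
d\ge C_0\log p,\qquad Kd\ge C_0\,n\log^4p,
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $\kappa$. We write $\bar\mL=K^{-1}\sum_k\mL^k$.

\subsection{Identification of the Co-Hubs}

\begin{theorem}\label{th:id}
There is an event $\cE$, determined by the first two parts of the data, with $\mathbb P(\cE)\ge1-p^{-10}$, on which
\[
\{a\in\cH:L_{aa}\ge2m\}\subseteq\widehat\cH\subseteq\cH .
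\]
\end{theorem}

A factor of two between the degrees of the hubs and those of the other nodes therefore suffices for exact identification. The proof is in Appendix \ref{app:id}.

\subsection{Convergence of the Pooled Iteration}

\begin{theorem}\label{th:hub}
Condition on the first two parts of the data. On $\cE$, for every $a\in\cH$ and every node $j$,
\[
\E\big([\widehat\vl_a]_j-L_{aj}\big)^2\le C\,\frac{L_{aa}\bar L_{jj}}{Kd}.
\]
\end{theorem}

The bound includes $j=a$. This matters because the hub degrees are the largest entries of the Laplacians. A relative bias of order $n/(Kd)$ in these entries, as incurred by inverting a sample covariance, could dominate the whole Frobenius error. The proof is in Appendix \ref{app:hub}.

\subsection{Estimation Error Bound}

\begin{theorem}\label{th:main}
Let $\nu=\sum_{a\in\cH}L_{aa}$ be the total degree of the co-hubs. Then
\begin{equation}\label{eq:main}
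\E\Big[\mathbf 1_{\cE}\sum_{k=1}^K\|\widehat\mL^k-\mL^k\|_F^2\Big]\le C\,\frac{\nu\,\tr(\bar\mL)+K(s+h_0)\,m^2\,n\log n}{d}.
\end{equation}
If $h_0=0$, the same bound holds for $\E[\mathbf 1_\cE\|\Del\|_F^2]$.
\end{theorem}

By Markov's inequality, the squared error is at most $1/\delta$ times this bound with probability at least $1-\delta-p^{-10}$. Unlike \eqref{eq:old}, the bound tends to zero as $d$ grows. Its first term is the error of the hub columns summed over all views, and it does not grow with $K$. If $h\le s$, the choice $h_0=h$ changes only the constant in \eqref{eq:main}, so no separation between hubs and other nodes is then required. The proof is in Appendix \ref{app:main}.

\subsection{Minimax Optimality}

Let $\mathbb G(h,s)$ be the class of tuples of connected graphs with edge weights in $[0,1]$ that satisfy (B2) and (B3) with $m=h+s$ and have no faint co-hub. For Gaussian signals, define
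\[
\mathfrak R=\inf\ \sup_{\mathbb G(h,s)}\E\|\Del\|_F^2,
\]
where the infimum is over all estimators.

\begin{theorem}\label{th:minimax}
Let $h\ge2$, $s\ge1$, $m=h+s$ and $n\ge C_2m$, where $C_2$ is a large absolute constant.
\begin{itemize}
\item[1.] For all $K$ and $d$,
\begin{equation}\label{eq:lower}
\mathfrak R\ge c\,Khn\min\Big\{1,\frac{mn}{Kd}\Big\}+c\,Ksn\min\Big\{1,\frac{m^2\log(n/s)}{d}\Big\}.
\end{equation}
This holds even if $\cH$ is known and only the errors in $\mL^1,\dots,\mL^K$ are counted.
\item[2.] If each $\widehat\mL^k$ is computed from view $k$ alone, then
\begin{equation}\label{eq:single}
\sup_{\mathbb G(h,s)}\E\sum_k\|\widehat\mL^k-\mL^k\|_F^2\ge c\,Khn\min\Big\{1,\frac{mn}{d}\Big\}.
\end{equation}
\item[3.] If $Kd\ge mn$, $d\ge m^2\log(n/s)$ and \eqref{eq:size} holds, then
\[
\mathfrak R\asymp\frac{hm\,n^2+Ksm^2\,n\log(n/s)}{d}.
\]
A polynomial-time estimator attains this rate for all signals satisfying (B1).
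\end{itemize}
\end{theorem}

If $Kd<mn$ or $d<m^2\log(n/s)$, the corresponding term of \eqref{eq:lower} has the order of the number of edges of that type. This is the error made by setting their weights to zero. Part 3 thus covers the whole range in which both types of edges can be learned, up to the logarithms in \eqref{eq:size}.

For example, let $h$ and $s$ be bounded, $K=n$ and $d=\lceil\log^5n\rceil$. Our squared error divided by $Kn$ tends to zero. By \eqref{eq:single}, this fails for every single view method. The proof is in Appendix \ref{app:minimax}.

\section{Conclusions}

We have determined the minimax Frobenius error for the co-hub model and attained it in polynomial time. The hub columns are learned from all $Kd$ signals, the remaining edges are learned at a sparse rate, and the spectra of the graphs play no role. The results assume $\Sig^k=(\mL^k)^\dagger$ and identical hub columns across views. We have not treated other graph filters or view-specific changes to hub edges. For $h=1$ the upper bound holds, but we do not claim that it is optimal.

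\section{Appendix}

\subsection{Auxiliary Results}

Parts (a) and (b) of the next lemma are Proposition 5.16 and Theorem 5.39 of \cite{Vershynin}. Part (c) follows from Theorem 1.1 of \cite{Tropp}.

\begin{lemma}\label{lem:conc}
\begin{itemize}
\item[(a)] If $Y_1,\dots,Y_N$ are independent and $\|Y_t\|_{\psi_1}\le\sigma$, then for $\theta>0$,
\[
\mathbb P\Big(\Big|\frac1N\sum_t(Y_t-\E Y_t)\Big|>\theta\sigma\Big)\le2e^{-cN\min\{\theta,\theta^2\}}.
\]
\item[(b)] Let $\hSig$ be the sample covariance of $N$ signals from a view with covariance $\Sig=\mL^{-1}$, under (B1). With probability at least $1-2e^{-c\theta^2}$,
\[
\|\mL^{1/2}(\hSig-\Sig)\mL^{1/2}\|_2\le\max\{\delta,\delta^2\},\qquad\delta=(C\sqrt n+\theta)/\sqrt N .
\]
\item[(c)] Let $\mathbf Y_t$ be independent positive semidefinite matrices of dimension at most $n$, with $\|\mathbf Y_t\|_2\le\varrho$ and $\sum_t\E\mathbf Y_t=\mI$. Then $\mathbb P(\|\sum_t\mathbf Y_t-\mI\|_2>\theta)\le2ne^{-\theta^2/(3\varrho)}$ for $0<\theta\le1$.
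\end{itemize}
\end{lemma}

We apply (a) through the following consequences of (B1), for a signal $\vx$ with covariance $\Sig$:
\begin{equation}\label{eq:psi}
\|(\vu^\top\vx)(\vv^\top\vx)\|_{\psi_1}\le C\|\vu\|_\Sig\|\vv\|_\Sig,\qquad
\|\vx^\top\mathbf Q\vx\|_{\psi_1}\le C\tr(\mathbf Q\Sig)\quad(\mathbf Q\succeq\mathbf 0).
\end{equation}
The second follows from the first by diagonalizing $\mathbf Q$ and using the triangle inequality. All signals lie in $\mathbf 1^\perp$ almost surely. By \eqref{eq:size}, we may assume that $d$ and $p$ exceed any given constant.

\subsection{Identification of the Co-Hubs}\label{app:id}

Put $\bar\Sig=K^{-1}\sum_k\Sig^k$ and $\mA=\Gam+K^{-1}\sum_k\omega_k\Sig^k$. The following lemma defines the event $\cE$. It uses only (B1) and \eqref{eq:size}.

\begin{lemma}\label{lem:bal}
With probability at least $1-p^{-10}$, the following hold for all $k$ and all $i\ne j$:
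\begin{itemize}
\item[(i)] $R^k_{ij}/2\le\widehat R^k_{ij}\le2R^k_{ij}$, and $\Gam\preceq\bar\Sig/(Kd)$;
\item[(ii)] $\hM\approx_{0.05}\mA$;
\item[(iii)] $\omega_k\tr(\hM^{-1}\Sig^k)\le31n$;
\item[(iv)] $\bar\omega\ge1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\epsilon=0.01$.

\emph{The ridge term.} By Lemma \ref{lem:conc}(a) and a union bound, the resistance bounds in (i) fail with probability at most $p^{-11}$. Condition on a first part for which they hold. By \eqref{eq:res},
\[
\tfrac12\mL^k\preceq\sum_{i<j}\vb_{ij}\vb_{ij}^\top/\widehat R^k_{ij}\preceq n^2\mL^k .
\]
Hence $\bar\Sig/(2n^2Kd)\preceq\Gam\preceq\bar\Sig/(Kd)$. This proves (i) and gives $\Sig^k\preceq K\bar\Sig\preceq(p^2-1)\Gam$. Since $(p^2)^{1-\alpha}=e^2$, we also have
\begin{equation}\label{eq:cap}
\omega(\mM,\mC)\tr(\mM^{-1}\mC)\le4e^2n\le30n
\quad\text{if }\mM\succeq\Gam,\ \mC\succeq\mathbf 0,\ \tr(\Gam^{-1}\mC)\le4np^2 .
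\end{equation}
This applies to every $\mC_t$ and every $\Sig^k$.

\emph{The fixed point.} The Thompson distance $\delta(\mM,\mM')=\min\{\eta:\mM\approx_\eta\mM'\}$ is a complete metric on the positive definite operators. If $\mM\approx_\eta\mM'$, then $\omega(\mM,\mC)\approx_{\alpha\eta}\omega(\mM',\mC)$. Hence $\widehat F$ and its mean $F=\E\widehat F$ are both $\alpha$-contractions. Let $\mM_*$ be the fixed point of $F$. It is nonrandom under our conditioning, and
\[
\Gam\preceq\mM_*\preceq\Gam+\bar\Sig\preceq p^2\Gam .
\]

The matrices $T^{-1}\mM_*^{-1/2}(\Gam+\omega(\mM_*,\mC_t)\mC_t)\mM_*^{-1/2}$ are independent, and their means sum to the identity. By \eqref{eq:cap}, their norms are at most $31n/T$. Apply Lemma \ref{lem:conc}(c) with $\theta=\epsilon/(4\log p)$ and $T\ge C_1n\log^3p$. With probability at least $1-p^{-11}$, we get $\delta(\widehat F(\mM_*),\mM_*)\le2\theta$. In that case $\delta(\widehat F(\mM),\mM_*)\le\alpha\,\delta(\mM,\mM_*)+2\theta$ for every $\mM$, and so
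\begin{equation}\label{eq:fix}
\delta(\hM,\mM_*)\le\alpha^{\log^2p}\cdot2\log p+\frac{2\theta}{1-\alpha}\le\frac{2\log p}{p}+\frac\epsilon2\le\epsilon .
\end{equation}

\emph{From blocks to views.} Let $\omega_k^*=\omega(\mM_*,\Sig^k)$, so that $\omega_k^*\ge p^{-2}$. For a block $t$ of view $k$, let $G_t$ be the event that
\[
\tr(\mM_*^{-1}\widetilde\mC_t)\approx_\epsilon\tr(\mM_*^{-1}\Sig^k)\quad\text{and}\quad\tr(\Gam^{-1}\widetilde\mC_t)\le2\tr(\Gam^{-1}\Sig^k).
\]
Either $q=1$ or $q\le2C_1n\log^3p/K$. In both cases, \eqref{eq:size} shows that a block has at least $cC_0\log p$ signals. Lemma \ref{lem:conc}(a) and \eqref{eq:psi} therefore give $\mathbb P(G_t^c)\le p^{-12}$.

On $G_t$ we have $\mC_t=\widetilde\mC_t$ and $\omega(\mM_*,\mC_t)\approx_\epsilon\omega_k^*$. Applying Cauchy--Schwarz to each quadratic form gives
\[
\E[\mathbf 1_{G_t^c}\widetilde\mC_t]\preceq Cp^{-6}\Sig^k\preceq Cp^{-4}\omega_k^*\Sig^k .
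\]
Since $\omega\le1$, it follows that $\E[\omega(\mM_*,\mC_t)\mC_t]\approx_{2\epsilon}\omega_k^*\Sig^k$. Thus
\begin{equation}\label{eq:pop}
\mM_*\approx_{2\epsilon}\Gam+\frac1K\sum_k\omega_k^*\Sig^k .
\end{equation}

\emph{Conclusion.} Suppose that \eqref{eq:fix} and all the events $G_{t(k)}$ hold. The total failure probability is at most $2p^{-11}+Kp^{-12}\le p^{-10}$. Then $\omega_k\approx_{2\epsilon}\omega_k^*$. Claim (ii) follows from \eqref{eq:fix} and \eqref{eq:pop}. Claim (iii) follows from \eqref{eq:cap}, since $30e^{3\epsilon}\le31$.

By \eqref{eq:pop}, the numbers $\omega_k^*\tr(\mM_*^{-1}\Sig^k)$ have average at most $e^{2\epsilon}n$. Each one with $\omega_k^*<1$ is at least $4n$. Hence $\omega_k^*=1$ for at least $0.74K$ views, which gives (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:id}]
The numbers $\pi_k=\omega_k/(K\bar\omega)$ sum to one and are at most $2/K$. By operator convexity of the inverse,
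\[
\bar\omega\mA^{-1}\preceq\Big(\sum_k\pi_k\Sig^k\Big)^{-1}\preceq\sum_k\pi_k\mL^k .
\]
With (ii), this gives $\bar\omega[\hM^{-1}]_{ii}\le1.06m$ for $i\notin\cH$, so $\widehat\cH\subseteq\cH$. For later use, it also gives
\begin{equation}\label{eq:diag}
[\hM^{-1}]_{jj}\le5\bar L_{jj}\quad\text{for every }j.
\end{equation}
For $a\in\cH$, (B2) and (i) imply
\begin{equation}\label{eq:col}
\|\vl_a\|^2_{\Sig^k}=L_{aa}\quad\text{for all }k,\qquad\|\vl_a\|_\Gam^2\le\frac{L_{aa}}{Kd}.
\end{equation}
By Cauchy--Schwarz,
\[
L_{aa}^2=(\ve_a^\top\vl_a)^2\le[\mA^{-1}]_{aa}\|\vl_a\|_\mA^2\le[\mA^{-1}]_{aa}\Big(\bar\omega+\frac1{Kd}\Big)L_{aa}.
\]
By (ii) and (iv), we obtain $\bar\omega[\hM^{-1}]_{aa}\ge0.9L_{aa}$. This exceeds $3m/2$ when $L_{aa}\ge2m$.
\end{proof}

\subsection{Convergence of the Pooled Iteration}\label{app:hub}

\begin{proof}[Proof of Theorem \ref{th:hub}]
All expectations are conditional on the first two parts, so $\E\widehat\mA_l=\mA$. Let $\vv_*=\bar\omega\mA^{-1}\ve_a$. Since $\Sig^k\vl_a=\ve_a-\mathbf 1/n$ for every $k$, we have $\vv_*-\vl_a=-\mA^{-1}\Gam\vl_a$. Put $\mathbf r=\hM^{1/2}(\vv_*-\vl_a)$. Using Lemma \ref{lem:bal}(ii), $\mA\succeq\Gam$ and \eqref{eq:col},
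\begin{equation}\label{eq:r}
\|\mathbf r\|_2^2\le2\,\vl_a^\top\Gam\mA^{-1}\Gam\vl_a\le2\|\vl_a\|_\Gam^2\le\frac{2L_{aa}}{Kd}.
\end{equation}

Let $\vu_l=\hM^{1/2}(\vv_l-\vv_*)$. Then \eqref{eq:iter} becomes
\[
\vu_l=\mathbf N\vu_{l-1}-\vz_l,\qquad\mathbf N=\mI-\hM^{-1/2}\mA\hM^{-1/2},\qquad\vz_l=\hM^{-1/2}(\widehat\mA_l-\mA)\vv_{l-1}.
\]
The $\vz_l$ are martingale differences, and $\|\mathbf N\|_2\le1/10$ on $\mathbf 1^\perp$.

Define $\rho_l=\|\E\vu_l\vu_l^\top\|_2$. We have $\vv_{l-1}=\vl_a+\hM^{-1/2}(\vu_{l-1}+\mathbf r)$. By Lemma \ref{lem:bal}(iii), \eqref{eq:col} and \eqref{eq:r}, every view satisfies
\[
\omega_k\E\|\vv_{l-1}\|^2_{\Sig^k}\le3L_{aa}+93n(\rho_{l-1}+\|\mathbf r\|_2^2)\le C(L_{aa}+n\rho_{l-1}).
\]
Let $\mathbf f$ be a unit vector and $\mathbf g=\hM^{-1/2}\mathbf f$. Then $K^{-1}\sum_k\omega_k\|\mathbf g\|^2_{\Sig^k}\le\|\mathbf g\|_\mA^2\le2$. The signals in batch $l$ are independent of each other and of $\vv_{l-1}$, so \eqref{eq:psi} gives
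\begin{equation}\label{eq:noise}
\E(\mathbf f^\top\vz_l)^2\le\frac C{K^2d'}\sum_k\omega_k^2\|\mathbf g\|^2_{\Sig^k}\,\E\|\vv_{l-1}\|^2_{\Sig^k}\le\frac{C(L_{aa}+n\rho_{l-1})}{Kd'}.
\end{equation}
By \eqref{eq:size}, we have $Jd'\ge cd$, and the coefficient $Cn/(Kd')$ is at most $1/4$. Hence
\[
\rho_l\le\tfrac12\rho_{l-1}+\frac{CL_{aa}}{Kd'} .
\]
Moreover, $\rho_0=\|\vv_*\|^2_{\hM}\le CL_{aa}$ and $2^{-J}\le1/p$. Thus $\rho_l\le CL_{aa}/(Kd')$ for $l\ge J$. By \eqref{eq:noise}, the same bound holds for $\|\E\vz_l\vz_l^\top\|_2$ when $l>J$.

Solving the recursion gives
\[
\bar\vu:=\frac1J\sum_{l=J+1}^{2J}\vu_l=\frac1J\Big(\mathbf N_0\vu_J-\sum_{l=J+1}^{2J}\mathbf N_l\vz_l\Big).
\]
Each coefficient matrix is a sum of distinct powers of $\mathbf N$, so it has norm at most $2$. The $J+1$ terms are uncorrelated. Therefore
\[
\|\E\bar\vu\bar\vu^\top\|_2\le\frac{CL_{aa}}{KJd'}\le\frac{CL_{aa}}{Kd}.
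\]
Finally, $\widehat\vl_a-\vl_a=\hM^{-1/2}(\bar\vu+\mathbf r)$. The mean square of its $j$th entry is at most $2[\hM^{-1}]_{jj}(\|\E\bar\vu\bar\vu^\top\|_2+\|\mathbf r\|_2^2)$. Now apply \eqref{eq:diag} and \eqref{eq:r}.
\end{proof}

\subsection{Estimation Error Bound Derivation}\label{app:main}

Work on $\cE$, fix a view and drop its index. By Theorem \ref{th:id}, every $i\in U$ has $L_{ii}\le2m$, and $U$ contains at most $h_0$ co-hubs. We first analyze Step 6 for an arbitrary symmetric input $\mB$.

\begin{lemma}\label{lem:sel}
Let $\mD=\mB-\mL$ and $\Xi=\max_{\mathbf Z'\in\mathcal Z}\sum_{i,j\in U}Z'_{ij}D_{ij}^2$. The output $\mathbf Z$ of Step 6 satisfies $\|\mathbf Z\odot\mB_{UU}-\mL_{UU}\|_F^2\le5\Xi$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the support of $\mL_{UU}$. Its indicator belongs to $\mathcal Z$, with $\mathbf y$ the indicator of $\cH\cap U$. The optimality of $\mathbf Z$ gives
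\[
\sum_{\mathcal S}(1-Z_{ij})B_{ij}^2\le\sum_{\mathcal S^c}Z_{ij}B_{ij}^2=\sum_{\mathcal S^c}Z_{ij}D_{ij}^2\le\Xi .
\]
The squared error off $\mathcal S$ is thus at most $\Xi$. On $\mathcal S$, it is at most $2\sum_{\mathcal S}(1-Z_{ij})^2B_{ij}^2+2\sum_{\mathcal S}D_{ij}^2\le4\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\mB$ solve \eqref{eq:lp}. By Lemma \ref{lem:bal}(i) and Foster's theorem,
\[
\tr(\hSig\mL)=\sum_{i<j}|L_{ij}|\widehat R_{ij}\le2n .
\]
So $\mL$ is feasible, and $\tau(\mB)\le\tau:=\tau(\mL)$.

\emph{Entries.} For a feasible $\mathbf Q$, put $\beta_i(\mathbf Q)=\sum_{l\ne i}|Q_{il}|\widehat R_{il}^{1/2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:beta}
\sum_{i\in U}\beta_i(\mathbf Q)^2\le\sum_{i\in U}Q_{ii}\sum_{l\ne i}|Q_{il}|\widehat R_{il}\le4m\tr(\hSig\mathbf Q)\le8mn .
\end{equation}
Since $\mL$, $\mB$ and $\hSig$ are symmetric,
\begin{equation}\label{eq:dual}
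D_{ij}=(\mL\ve_j)^\top(\hSig\mB-\mI)\ve_i-(\mB\ve_i)^\top(\hSig\mL-\mI)\ve_j .
\end{equation}
Expanding the columns as $\mathbf Q\ve_i=\sum_{l\ne i}|Q_{il}|\vb_{il}$ yields
\begin{equation}\label{eq:entry}
|D_{ij}|\le\tau\beta_j(\mL)+\tau\beta_i(\mB),\qquad i,j\in U .
\end{equation}
Individual values of $\beta_i$ may be large. Only their sum of squares will be needed, and \eqref{eq:beta} controls it on every graph.

\emph{Rows.} Let $g=\|\mL^{1/2}(\hSig-\Sig)\mL^{1/2}\|_2$. We claim that, for every $i\in U$,
\begin{equation}\label{eq:row}
\sum_{j\in U}D_{ij}^2\le C\big(\tau^2mn+m^2\min\{1,g^2\}\big).
\end{equation}
If $g>1/2$, this holds because $\mB\ve_i$ and $\mL\ve_i$ have $\ell_1$ norm at most $4m$.

Suppose that $g\le1/2$. The squares of the first term of \eqref{eq:dual} sum over $j\in U$ to at most $8\tau^2mn$. The second term equals $(\mB\ve_i)^\top(\hSig-\Sig)\mL\ve_j$, so its squares sum to at most $\|\mL_{UU}\|_2\,g^2\|\mB\ve_i\|_\Sig^2$. Gershgorin's theorem gives $\|\mL_{UU}\|_2\le4m$. Also $\Sig\preceq2\hSig$, so
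\[
\|\mB\ve_i\|_\Sig^2\le2B_{ii}+2(\mB\ve_i)^\top(\hSig\mB-\mI)\ve_i\le4m+2\tau\beta_i(\mB)\le6m+4\tau^2n .
\]
This proves \eqref{eq:row}.

\emph{The block on $U$.} In the definition of $\Xi$, use $Z'_{ij}\le W_{ij}+y_i+y_j$. Bound the contribution of $\mathbf W$ by \eqref{eq:beta} and \eqref{eq:entry}. Bound that of $\mathbf y$ by \eqref{eq:row} and the symmetry of $\mD$. This gives
\[
\Xi\le32(s+1)\tau^2mn+Ch_0\big(\tau^2mn+m^2\min\{1,g^2\}\big).
\]
On $\cE$ we have
\[
\tau\le\tilde\tau:=\sqrt2\max_{i:L_{ii}\le2m}\ \max_{j\ne l}\frac{|\vb_{jl}^\top(\hSig-\Sig)\mL\ve_i|}{R_{jl}^{1/2}} .
\]
This maximum runs over a nonrandom set of at most $n^3$ terms. By \eqref{eq:psi} and $\|\mL\ve_i\|_\Sig^2=L_{ii}$, each term is the absolute value of an average of $d_1$ independent centered variables with $\psi_1$ norm at most $C\sqrt m$. Integrating the tails in Lemma \ref{lem:conc}(a) and (b), and using $d\ge\log n$, we get
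\[
\E\tilde\tau^2\le\frac{Cm\log n}d,\qquad\E\min\{1,g^2\}\le\frac{Cn}d .
\]
Hence $\E[\mathbf 1_\cE\,\Xi]\le C(s+h_0)m^2n\log n/d$. Lemma \ref{lem:sel}, summed over the views, gives the second term of \eqref{eq:main}.

\emph{Assembly.} The rows and columns in $\widehat\cH$ contribute at most $2K\sum_{a\in\cH}\|\widehat\vl_a-\vl_a\|_2^2$ over all views. By Theorem \ref{th:hub}, the expectation of this quantity on $\cE$ is at most $C\nu\tr(\bar\mL)/d$. Since $\widehat\cH\subseteq\cH$, the true tuple lies in the convex set of Step 7, and the projection cannot increase the error. This proves \eqref{eq:main}.

If $h_0=0$, then $\widehat\cH=\cH$ on $\cE$. The matrices $\mathbf S^k$ and $\mathbf V$ are read from disjoint entries of the Laplacians, so $\|\Del\|_F^2\le2\sum_k\|\widehat\mL^k-\mL^k\|_F^2$.
\end{proof}

\subsection{Proof of Minimax Optimality}\label{app:minimax}

We use two standard lower bounds for squared Euclidean loss \cite[Chapter 2]{Tsybakov}. In both, divergence means Kullback--Leibler divergence.
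\begin{itemize}
\item (Assouad) Let parameters be indexed by $\{0,1\}^N$, with squared distances equal to $\eta$ times the Hamming distance. If neighboring laws have divergence at most $1$, then the average risk is at least $cN\eta$.
\item (Fano) Let $N'\ge3$ parameters have pairwise squared distances at least $\eta$ and pairwise divergences at most $(\log N')/16$. Then the maximum risk is at least $c\eta$.
\end{itemize}
We also use that, for every even $N\ge4$, there is a simple cubic graph on $N$ vertices whose second smallest Laplacian eigenvalue is at least a positive absolute constant. For large $N$ this follows from \cite{Friedman}. For the finitely many other $N$, any connected cubic graph will do.

\begin{proof}[Proof of Theorem \ref{th:minimax}]
\emph{A base graph.} Fix $\cH$ and let $b=\lfloor s/6\rfloor$. Choose $U_0\subseteq\cH^c$ whose size $n_0\ge n/2$ is a multiple of $2\max\{b,1\}$. If $b\ge1$, take a cubic graph as above on $n_0/b$ vertices. Replace each vertex by $b$ nodes of $U_0$ and each edge by a complete bipartite graph. The result is connected and $3b$-regular. Its Laplacian eigenvalues are $3b$ or $b$ times those of the cubic graph. If $b=0$, put no edges in $U_0$.

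Give weight $1/2$ to these edges and to all pairs in $\cH\times\cH^c$, and call the Laplacian $\mL_0$. Let $\mathcal U$ and $\mathcal V$ be the spaces of zero-sum vectors supported on $U_0$ and on $\cH$, respectively. They are orthogonal and invariant under $\mL_0$. Since $h+b\ge m/6$,
\begin{equation}\label{eq:base}
\mL_0\succeq cm\,\mI\ \text{ on }\mathcal U,\qquad\mL_0=\tfrac12(n-h)\,\mI\ \text{ on }\mathcal V .
\end{equation}

Each graph below is obtained from $\mL_0$ by adding a weight $\theta\le1/2$ to certain pairs. For two such Laplacians $\mL,\mL'\succeq\mL_0$, with difference $\mD$, the two divergences between their single-signal laws sum to
\begin{equation}\label{eq:kl}
\tfrac12\tr(\mD\mL^{-1}\mD\mL'^{-1})\le\tfrac12\tr(\mD\mL_0^{-1}\mD\mL_0^{-1}).
\end{equation}
All hub degrees are at least $(n-h)/2\ge2m$, so no co-hub is faint.

\emph{Hub edges.} Form $\lfloor h/2\rfloor$ disjoint pairs $\{a,a'\}$ in $\cH$ and $n_0/2$ disjoint pairs $\{j,j'\}$ in $U_0$. For each of the $N\asymp hn$ combinations, add $\theta$ either to the edges $aj,a'j'$ or to the edges $aj',a'j$. Use the same graph in every view. These tuples lie in $\mathbb G(h,s)$.

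Changing one choice changes the Laplacian by $\mD=\pm\theta(\vb_{aa'}\vb_{jj'}^\top+\vb_{jj'}\vb_{aa'}^\top)$. Different choices affect disjoint entries, so $\eta=8K\theta^2$. By \eqref{eq:base} and \eqref{eq:kl}, neighboring laws of the full data have divergence at most
\[
Kd\,\theta^2\|\vb_{aa'}\|^2_{\mL_0^{-1}}\|\vb_{jj'}\|^2_{\mL_0^{-1}}\le\frac{CKd\,\theta^2}{mn}.
\]
Assouad's lemma with $\theta^2=c\min\{1,mn/(Kd)\}$ gives the first term of \eqref{eq:lower}.

For Part 2, take $\theta^2=c\min\{1,mn/d\}$. Apply the same lemma to each view separately, and add the $K$ average risks.

\emph{View-specific edges.} Let $r=\lceil s/2\rceil$. In $U_0$, choose $r$ left groups and $r$ right groups, all disjoint and of size $w=\lfloor n_0/(2r)\rfloor\asymp n/s$. In each view, choose a perfect matching between every left group and every right group, and add $\theta$ to its edges. A non-hub node then has at most $3b+r\le s$ non-hub neighbors, so the tuple lies in $\mathbb G(h,s)$. The weighted degrees do not depend on the matchings.

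Listing the partners of the left nodes encodes a tuple as a word of length $N=Kr^2w\asymp Ksn$ over an alphabet of size $w$. The squared distance between two tuples is $4\theta^2$ times the Hamming distance of their words. There are $(w!)^{Kr^2}\ge(w/e)^N$ words, and a Hamming ball of radius $N/2$ contains at most $2^Nw^{N/2}$ of them. For large $C_2$, greedy selection therefore gives at least $w^{N/4}$ words at pairwise distance greater than $N/2$.

In each view, the difference of two Laplacians has range in $\mathcal U$. By \eqref{eq:base} and \eqref{eq:kl}, all pairwise divergences are at most $CdN\theta^2/m^2$. Fano's lemma with $\theta^2=c\min\{1,m^2\log w/d\}$ gives risk at least $cN\theta^2$. This is the second term of \eqref{eq:lower}. The larger of the two terms is at least half their sum, which proves Part 1.

\emph{Upper bound.} The lower bound in Part 3 follows from Part 1. For the upper bound, take $h_0=0$ and add to Step 7 the constraint that all edge weights are at most one. The loss is then always at most $CKn^3$, so $\cE^c$ contributes at most $C/d$. On $\mathbb G(h,s)$ we have $\nu\le hn$ and $\tr(\bar\mL)\le2mn$. If $s\le n^{2/3}$, or if $n$ is below a constant, then $\log n\le C\log(n/s)$, and Theorem \ref{th:main} gives the claim.

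It remains to treat $s>n^{2/3}$ with $n$ large. Then $d\ge m^2\ge n^{4/3}$, and we replace Step 5 as follows. Let $t$ be the least odd integer above $4+\log(n/s)$. Split the signals of view $k$ into $t$ groups of size $\lfloor d/t\rfloor\ge n^{5/4}$. Each group satisfies \eqref{eq:size} as a single view problem.

For a single view, (B2) holds with every node as a co-hub, and the proof of Theorem \ref{th:hub} did not use (B3). Run Steps 1, 2 and 4 on each group for all nodes, and clip the entries to $[-n,n]$. For $i,j\notin\cH$, this gives $t$ independent estimates of $L^k_{ij}$. Each has mean squared error at most $\sigma^2=Cm^2t/d$, including the contribution of its failure event. For $i\le j$, let $B^k_{ij}=B^k_{ji}$ be the median of the $t$ estimates.

If the median errs by more than $x\sigma$, then so do at least $t/2$ of the estimates. Chebyshev's inequality gives $\mathbb P(|D_{ij}|>x\sigma)\le(2/x)^t$ for $x\ge1$ and $i,j\notin\cH$. Hence
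\[
\E(D_{ij}^2-36\sigma^2)_+\le\sigma^2\int_6^\infty2x\,(2/x)^t\,dx\le72\cdot3^{-t}\sigma^2\le\frac{72\,s\,\sigma^2}n .
\]
On $\cE$ we have $U=\cH^c$, so the quantity in Lemma \ref{lem:sel} satisfies
\[
\Xi\le36\sigma^2(s+1)n+\sum_{i,j\notin\cH}(D_{ij}^2-36\sigma^2)_+ .
\]
Thus $\E[\mathbf 1_\cE\,\Xi]\le Csn\sigma^2\le Csm^2n\log(n/s)/d$ for each view. Lemma \ref{lem:sel} and the assembly argument of Appendix \ref{app:main} complete the proof.
\end{proof}

\end{document}
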